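# A Parameter-Free Causal Differentiator with Minimax Error for Trends and Harmonics of Unknown Order and Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a causal differentiator for noisy signals made of polynomial trends, harmonics and their products. It is not given the order $n$ of the signal, its frequencies, its amplitudes or the noise level $\sigma$. The frequencies may be arbitrarily close. After $t$ samples, its mean square error for the signal is $O(\sigma^2n^2\log t/t)$, with corresponding bounds for every derivative. This is the variance of Katrichek's polynomial differentiator HOUND multiplied by one logarithm. A lower bound shows that these rates are minimax, up to constants independent of $n$, for $2\le n\le t^{1/2-\varepsilon}$. Earlier results give at best the third power of $n$ at a single instant. The proof rests on a new inequality that bounds an exponential sum at the end of an interval by its largest normalized Fourier integral over a subinterval.

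## 1. Introduction

Differentiators with optimality guarantees are usually tuned to a bound on a higher derivative of the signal [3, 4]. Katrichek [1] proposed a differentiator, HOUND, that needs no such bound. On polynomials in white noise its errors tend to zero. Two limitations remain. The order must be chosen in advance, and harmonic components are smoothed away along with the noise. An extension to periodic signals is proposed in [1] as future work.

Unknown frequencies make the problem nonlinear, and it is hardest when they nearly coincide. Nemirovski and his coauthors developed adaptive filters that need no frequency separation [5, 6, 7]. The pointwise bounds in [6, 7] depend on the norm $\rho/\sqrt t$ of a filter that reproduces the signal, and in mean square they contain at least the factor $\rho^4$. A causal filter can require $\rho$ of order $n$, which gives $n^4$.

Ostrovskii [8] showed that the error averaged over a whole record is $\sigma^2n/t$ up to logarithms. His causal guarantee also concerns an average over many instants. A differentiator, however, is used at the current instant. Passing from the whole-record bound to that instant through the endpoint inequality of Kós [9, 10] costs a factor $n^2$, so this route gives $n^3$ at best.

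This paper shows that the correct power is $n^2$. One procedure attains it, for the signal and all its derivatives, with nothing to tune.

## 2. Formulation of results

Time is measured in sampling steps, and the integer $t$ is the current instant. We observe
$$y_k=f(k)+\xi_k,\qquad k=0,\dots,t,$$
where the $\xi_k$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$. The signal satisfies an unknown equation
$$\prod_{k=1}^{n}\Big(\frac{d}{ds}-i\omega_k\Big)f=0,\qquad \omega_1,\dots,\omega_n\in\mathbb R. \tag{1}$$
Frequencies may repeat. The *order* and *frequencies* of $f$ are those of the shortest such equation. The zero signal is assigned $n=1$ and $\omega_1=0$. A polynomial of degree $n-1$ has order $n$, and each new real harmonic adds two to the order.

The letters $C,c$ denote positive absolute constants, and $C_j,c_j,t_j$ depend only on the derivative order $j$. Their values may change between occurrences.

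A real signal is *admissible* if $n^2\le t/\log t$ and all $|\omega_k|\le3$. The second condition keeps the frequencies below the Nyquist frequency $\pi$. Put
$$\psi_j(f)=\sum_{k=1}^n\Big(|\omega_k|+\frac{n^2}{t}\Big)^j,$$
so that $\psi_0(f)=n$. We measure a sequence by
$$\|y\|_\circ=\max_{J,\ \omega\in\mathbb R}\ \frac1{\sqrt{\#J}}\Big|\sum_{k\in J}y_ke^{-i\omega k}\Big|,$$
where $J$ runs over the nonempty blocks of consecutive integers in $[0,t]$.

**The differentiator.** The estimate $z_j$ of $f^{(j)}$ is formed in three steps.

1. Let $\lambda$ be the infimum of $\|y-g\|_\circ$ over admissible $g$.
2. Among admissible $g$ with $\|y-g\|_\circ<20(j+1)\lambda$, choose $g_j$ whose $\psi_j$ is less than twice the infimum of $\psi_j$ over this set.
3. Put $z_j(s)=g_j^{(j)}(s)$.

The current output is $z_j(t)$. Values at $s<t$ interpolate, and values at $s>t$ extrapolate. Choosing the simplest signal whose residual passes a multiscale test is a known principle [13]. The work here is to show that this test controls the error at the endpoint.

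**Theorem 1.** *For every $j\ge0$, $t\ge t_j$, $\sigma>0$ and admissible $f$,*
$$\mathbb E\max_{0\le s\le t}\big|z_j(s)-f^{(j)}(s)\big|^2\le C_j\,\frac{\sigma^2\log t}{t}\,\Big[\sum_{k=1}^n\Big(|\omega_k|+\frac{n^2}t\Big)^j\Big]^2. \tag{2}$$
*Moreover, with probability at least $1-Ct^{-2}$, for all $\delta\ge0$,*
$$|z_0(t+\delta)-f(t+\delta)|\le C\sigma n\sqrt{\frac{\log t}{t}}\;e^{Cn\sqrt{\delta/t}}. \tag{3}$$

For $j=0$ and integer $s$, the restriction on frequencies can be dropped. Bound (2) then holds with "admissible" meaning only $n^3\le t/\log t$. This covers linear recurrences with arbitrary roots on the unit circle.

Let $\mathcal E_n(\Omega)$ be the set of real signals of order at most $n$ with frequencies in $[-\Omega,\Omega]$. Define
$$\mathcal R_j=\inf_{z}\ \sup_{f\in\mathcal E_n(\Omega)}\mathbb E\,|z-f^{(j)}(t)|^2,$$
where the estimator $z$ may use $n$, $\Omega$ and $\sigma$.

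**Theorem 2.** *If $n\ge2$, $\Omega\le3$ and $\Omega t\ge20(j+1)n^2$, then*
$$\mathcal R_j\ge c_j\,\frac{\sigma^2n^2\Omega^{2j}}{t}\,\log\frac{\Omega t}{n^2}.$$

Suppose now that $\varepsilon>0$, $n\ge2$, $\Omega\le3$ and $n^2\le\Omega t^{1-\varepsilon}$. For $t$ large in terms of $j$ and $\varepsilon$, the two theorems give
$$\boxed{\ \mathcal R_j\asymp\frac{\sigma^2\,n^2\,\Omega^{2j}\log t}{t}\ } \tag{4}$$
with constants depending only on $j$ and $\varepsilon$. The same differentiator attains (4) on all these classes at once.

When frequencies lie on an orthogonal grid, the problem reduces to estimating a linear functional of a sparse vector, and a rate of this form is known [12]. Equation (4) shows that arbitrary and colliding frequencies cost only a constant factor more.

The upper bound comes from a deterministic inequality. For a function on $[0,t]$, put
$$\|d\|_*=\sup_{I,\ \omega\in\mathbb R}\ \frac1{\sqrt{|I|}}\Big|\int_I d(s)e^{-i\omega s}\,ds\Big|,$$
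where $I$ runs over the subintervals of $[0,t]$.

**Theorem 3.** *Let $d$ be any complex solution of (1), and put $\gamma=n^2/t$.*

*(a) At every real point $s$ at distance $\delta\ge0$ from $[0,t]$,*
$$|d(s)|\le C\,\frac n{\sqrt t}\,e^{C\sqrt{\gamma\delta}}\,\|d\|_*.$$

*(b) For every $j\ge0$,*
$$\max_{[0,t]}|d^{(j)}|\le \frac{C_j}{\sqrt t}\sum_{k=1}^n(|\omega_k|+\gamma)^j\,\|d\|_*.$$

*(c) If $0<\beta\le1$, all $|\omega_k|\le\pi-\beta$, and $\gamma\le c\beta$, then $\|d\|_*\le3\|d\|_\circ$.*

Kós proved $|d(t)|\le2nt^{-1/2}\|d\|_{L^2[0,t]}$ (see [9, 10]), and Zhang [11] bounded the growth outside the interval in terms of the same norm. Part (a) replaces that norm by the smaller quantity $\|d\|_*$. This matters because a fitting error can have $L^2$ norm of order $\sigma\sqrt{n\log t}$, whereas the test keeps $\|d\|_*$ of order $\sigma\sqrt{\log t}$.

At the centre of a record, a discrete bound of this kind follows from the two-sided filter of [8]. The one-sided filter of [8] has the factor $n^2$ in place of $n$.

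All proofs are in the Appendix.

## 3. Demonstration of results

The following examples are consequences of the formulas above. No simulations are reported.

**Polynomials.** The gains of HOUND are those of the growing-memory least squares filter [2]. For a polynomial of degree $n-1$ and $j<n$, its variance is asymptotically
$$\frac{1}{2j+1}\Big(\frac{(n+j)!}{j!\,(n-j-1)!}\Big)^2\frac{\sigma^2}{t^{2j+1}}.$$
Without being given $n$, our differentiator has mean square errors of order at most
$$\frac{\sigma^2n^2\log t}{t}\quad(j=0),\qquad \frac{\sigma^2n^6\log t}{t^3}\quad(j=1),\qquad \frac{\sigma^2n^{10}\log t}{t^5}\quad(j=2).$$
The powers of both $n$ and $t$ agree with those of HOUND.

**A trend with two seasons.** Add $A\sin\omega s+B\sin\omega's$ to the quartic test signal of [1], with $0<\omega,\omega'\le3$. The order is at most $9$. HOUND eventually suppresses both harmonics, so its error does not tend to zero. Our root mean square errors are at most
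$$C\sigma\sqrt{\frac{\log t}t}\quad(j=0),\qquad C\sigma\Big(\omega+\omega'+\frac1t\Big)\sqrt{\frac{\log t}t}\quad(j=1).$$
These bounds are independent of $A$, $B$ and $\omega-\omega'$. They remain valid when $A=-B=1/(\omega-\omega')$ and the two harmonics merge into $s\cos\omega s$.

**Why subintervals are needed.** Section A.5 constructs a polynomial $P$ with $P(t)=1$ and $\int_0^tP^2\le Ct/n^2$, such that $P^2$ has order at most $n$. Taking $d=P$ shows that the factor $n$ in Theorem 3(a) is optimal. Taking $d=P^2$ shows that this factor would have to be at least $cn^2$ if only the interval $I=[0,t]$ were tested.

## 4. Conclusion

The variance law of the polynomial differentiator extends to trends and harmonics of unknown order and frequencies. On these classes the necessary and sufficient extra factor is $\log t$, and no further power of the order is lost. The differentiator also adapts to the noise level and to the size of each frequency.

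The result concerns statistical accuracy. Unlike HOUND, the procedure keeps the record and solves a nonconvex problem, and we do not claim an efficient implementation. A recursive algorithm with the same guarantee remains open. So do the extension to damped modes and the exact logarithm when $\Omega t/n^2=t^{o(1)}$.

## Appendix

### A.1. Proof of Theorem 3(a)

Rescale so that $t=1$ and $\|d\|_*=1$. We may assume that $p(\zeta)=\prod_k(\zeta-i\omega_k)$ is the minimal polynomial annihilating $d$. It suffices to prove
$$|d(1+\delta)|\le Cn\,e^{Cn\sqrt\delta},\qquad\delta\ge0. \tag{5}$$
Indeed, time reversal handles points to the left of the interval. Every interior point is an endpoint of a subinterval of length at least $1/2$.

The plan is to show that the Laplace transform of $d$ is large only on a few intervals of the imaginary axis. We then cancel it there with an analytic multiplier of total cost $O(n)$.

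**Step 1. The exceptional set.** Let $V\subset L^2[0,1]$ be the $n$-dimensional solution space of (1). Put
$$R_s(\zeta)=\int_0^\infty d(s+v)e^{-\zeta v}\,dv.$$
This extends to a rational function of $\zeta$ with denominator $p$, vanishing at infinity. If $p(\zeta)\ne0$, the function $s\mapsto R_s(\zeta)$ belongs to $V$, and
$$R_s(\zeta)=e^{\zeta s}R_0(\zeta)-\int_0^sd(v)e^{\zeta(s-v)}\,dv. \tag{6}$$

Write $e_\eta(s)=e^{i\eta s}$. For $\zeta=i\eta$ and $0\le s\le1$, the integral in (6) has modulus at most $1$. Hence
$$|R_0(i\eta)|\operatorname{dist}(e_\eta,V)\le1.$$
Let $B=\{\eta:|R_0(i\eta)|>2\}$, including the poles, and let $\Pi$ be the orthogonal projection onto $V$. On $B$ we have $\|\Pi e_\eta\|^2>3/4$. Plancherel's theorem, applied to an orthonormal basis of $V$, gives
$$\int_{\mathbb R}\|\Pi e_\eta\|^2\,d\eta=2\pi n.$$
The same trace identity is used in [8]. It follows that $|B|\le9n$.

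Write $R_0=q/p$. Then $B$ is the positivity set of $|q(i\eta)|^2-4|p(i\eta)|^2$, a polynomial of degree $2n$ with negative leading coefficient. So $B$ consists of at most $n$ bounded intervals.

Replace each of them by the concentric closed interval of twice the length. Whenever two intervals meet, replace them by one interval that contains both and whose length is the sum of their lengths. This process ends with at most $n$ disjoint intervals $I_l$ that cover $B$ and satisfy
$$|I_l|=2|B\cap I_l|,\qquad \sum_l|I_l|\le18n. \tag{7}$$
Let $b_l$ be the centre of $I_l$, and define
$$u(\eta)=\log^+\frac{|R_0(i\eta)|}2,\qquad \mu_l=\int_{I_l}u,\qquad M_l=1+|I_l|^2+\mu_l.$$

**Step 2. The size of the exceptional part.** We claim that
$$\sum_l\sqrt{M_l}\le Cn. \tag{8}$$
As in Nazarov's work [14], the tool is a weak-type estimate for logarithmic derivatives.

Put $L(\eta)=\log(|R_0(i\eta)|/2)$. It is nonpositive on $I_l\setminus B$, which is half of $I_l$. Therefore, for every real constant $a$,
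$$\mu_l\le\int_{I_l\cap B}|L-a|+\tfrac12a^+|I_l|\le\int_{I_l}|L-a|. \tag{9}$$

Reflect the zeros of $q$ that lie in the right half-plane across the imaginary axis. This gives a polynomial $\tilde q$ with $|\tilde q|=|q|$ on the axis. Let $Q$ be either $p$ or $\tilde q$, and put $\varphi_Q=Q'/Q$. All zeros of $Q$ lie in the closed left half-plane, so $\operatorname{Re}\varphi_Q\ge0$ in the right half-plane.

Set $\zeta_l=|I_l|+ib_l$. For a zero $\alpha$ of $Q$, put $v_\alpha=(i\eta-\zeta_l)/(\zeta_l-\alpha)$. Then
$$\int_{I_l}\big|\log|1+v_\alpha|-\operatorname{Re}v_\alpha\big|\,d\eta\le\frac{C|I_l|^3}{|\zeta_l-\alpha|^2}\le C|I_l|^2\operatorname{Re}\frac1{\zeta_l-\alpha}.$$
If $|\zeta_l-\alpha|\ge3|I_l|$, the first inequality follows from Taylor's formula, since $|v_\alpha|\le1/2$. Otherwise $|I_l|\le|\zeta_l-\alpha|<3|I_l|$, and it follows from local integrability of the logarithm.

Summing over $\alpha$ and using $\sum_\alpha v_\alpha=(i\eta-\zeta_l)\varphi_Q(\zeta_l)$, we obtain
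$$\int_{I_l}\big|\log|Q(i\eta)|-\log|Q(\zeta_l)|\big|\,d\eta\le C|I_l|^2|\varphi_Q(\zeta_l)|.$$
Together with (9), this gives
$$\sqrt{\mu_l}\le C|I_l|\big(|\varphi_p(\zeta_l)|^{1/2}+|\varphi_{\tilde q}(\zeta_l)|^{1/2}\big). \tag{10}$$

We use two standard facts [16, Chapter I]. The Poisson integral of $F\ge0$ at $x+i\eta$ is at most $C$ times the Hardy–Littlewood maximal function of $F$ at any $\eta'$ with $|\eta'-\eta|\le x$. That maximal function exceeds $a$ on a set of measure at most $C\|F\|_1/a$.

For $T>0$, consider $\operatorname{Re}\big(\varphi_Q/(\varphi_Q+T)\big)$. It is bounded, nonnegative and harmonic in the right half-plane. Since $\varphi_Q(\zeta)=\deg Q/\zeta+O(|\zeta|^{-2})$, its boundary values have integral $\pi\deg Q/T$. It is at least $1/2$ wherever $|\varphi_Q|\ge T$. The two facts and (7) therefore give
$$\sum_{l:\ |\varphi_Q(\zeta_l)|>T}|I_l|\le Cn\min(1,1/T).$$
Integrating against $dT/(2\sqrt T)$ yields $\sum_l|I_l|\,|\varphi_Q(\zeta_l)|^{1/2}\le Cn$. Now (10) and (7) prove (8).

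**Step 3. A bound in the left half-plane.** For $w=x+i\eta$ with $x>0$, define
$$H_l(w)=\frac1\pi\int_{I_l}\frac{u(\theta)}{w-i\theta}\,d\theta,\qquad U(w)=\sum_l\operatorname{Re}H_l(w).$$
Thus $U\ge0$ is the Poisson integral of $u$. In the left half-plane, $\log|p|$ equals the Poisson integral of its boundary values, and $\log|q|$ is at most the Poisson integral of its own. Hence $|R_0(-\bar w)|\le2e^{U(w)}$.

The function $F(v)=\int_0^vd(1-v')e^{i\eta v'}dv'$ satisfies $|F(v)|\le\sqrt v$ on $[0,1]$. This is where the short intervals in $\|\cdot\|_*$ are used. Integration by parts gives
$$\Big|\int_0^1d(1-v)e^{-\bar wv}\,dv\Big|\le e^{-x}+x\int_0^1\sqrt v\,e^{-xv}\,dv\le Cx^{-1/2}.$$
By (6) with $s=1$,
$$|R_1(-\bar w)|\le Cx^{-1/2}e^{U(w)},\qquad x\ge1. \tag{11}$$

**Step 4. The multiplier.** Using principal powers, put
$$h_l(w)=\Big(\frac{M_l}{w-ib_l}\Big)^{3/4},\qquad E(w)=\prod_{k=1}^n\frac{w-2-i\omega_k}{w-i\omega_k}\ \exp\Big(-\sum_l\big(H_l(w)+h_l(w)\big)\Big).$$
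For $x\ge1$, each rational factor has modulus at most $1$. Also $\operatorname{Re}h_l\ge\cos(3\pi/8)|h_l|\ge|h_l|/3$. Consequently $|E|\le1$ and
$$e^{U}|E'|\le\sum_k\frac2{|w-i\omega_k|^2}+\sum_l\big(|h_l'|+|H_l'|\big)e^{-|h_l|/3}. \tag{12}$$

We integrate (12) against $x^{-1/2}$ over $x\ge1$. If $r$ is the distance from $w$ to a fixed point of the imaginary axis, polar coordinates give, for $\Phi\ge0$,
$$\iint_{x\ge1}x^{-1/2}\Phi(r)\,dx\,d\eta\le C\int_1^\infty r^{1/2}\Phi(r)\,dr.$$
Each term of the first sum in (12) therefore contributes at most $C$. The term with $h_l'$ contributes at most
$$C\int_0^\infty M_l^{3/4}r^{-5/4}e^{-(M_l/r)^{3/4}/3}\,dr\le C\sqrt{M_l}.$$

For the remaining term, use $|H_l'(w)|\le\int_{I_l}u(\theta)|w-i\theta|^{-2}d\theta$. If $\theta\in I_l$ and $r=|w-i\theta|$, then $|w-ib_l|\le r+\sqrt{M_l}$. Hence
$$e^{-|h_l|/3}\le C\min\big(1,\ r/M_l+M_l^{-1/2}\big).$$
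The contribution of $H_l'$ is thus at most
$$C\mu_l\int_1^\infty r^{-3/2}\min\big(1,\ r/M_l+M_l^{-1/2}\big)\,dr\le\frac{C\mu_l}{\sqrt{M_l}}\le C\sqrt{M_l}.$$
Combining these estimates with (8) and (11), we get
$$\iint_{x\ge1}|R_1(-\bar w)|\,|E'(w)|\,dx\,d\eta\le Cn. \tag{13}$$

**Step 5. Return to the time domain.** Extend the multiplier by reflection, in the manner of a pseudoanalytic extension [15]:
$$\chi(\zeta)=\begin{cases}E(\zeta+2),&\operatorname{Re}\zeta\ge-1,\\ E(-\bar\zeta),&\operatorname{Re}\zeta\le-1.\end{cases}$$
The two expressions agree on the common line. The zeros of $\chi$ cancel all poles of $R_1$, with multiplicity. So $G=R_1\chi$ is locally Lipschitz on $\mathbb C$, is analytic for $\operatorname{Re}\zeta>-1$, and tends to zero at infinity.

For $\operatorname{Re}\zeta<-1$ we have $\bar\partial G=-R_1(\zeta)E'(-\bar\zeta)$. Thus $\iint|\bar\partial G|\le Cn$ by (13). The Cauchy–Pompeiu formula gives
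$$G(\zeta)=\frac1\pi\iint_{\operatorname{Re}\alpha<-1}\frac{\bar\partial G(\alpha)}{\zeta-\alpha}\,dA(\alpha).$$
In the right half-plane, $G$ is therefore the Laplace transform of
$$g(s)=\frac1\pi\iint\bar\partial G(\alpha)e^{\alpha s}\,dA(\alpha),\qquad |g(s)|\le Cn\quad(s\ge0).$$

It remains to divide by $\chi$. Fix $x>0$ and consider the Banach algebra of Laplace transforms of measures $\nu$ on $[0,\infty)$, with norm $\int e^{-xs}d|\nu|(s)$. In this algebra,
$$\Big\|\frac2{\zeta-i\omega_k}\Big\|=\frac2x,\qquad \|H_l(\zeta+2)\|\le\frac{M_l}x,\qquad \|h_l(\zeta+2)\|\le\Big(\frac{M_l}x\Big)^{3/4}.$$
The last bound holds because $h_l(\zeta+2)$ is the transform of $M_l^{3/4}s^{-1/4}e^{(ib_l-2)s}/\Gamma(3/4)$. By (8), $\sum M_l\le Cn^2$ and $\sum M_l^{3/4}\le Cn^{3/2}$. Hence
$$\frac1{\chi(\zeta)}=\prod_k\Big(1+\frac2{\zeta-i\omega_k}\Big)\exp\sum_l(H_l+h_l)(\zeta+2)$$
is the transform of a measure $\nu$ of norm at most $Ce^{Cn^2/x}$.

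Since $R_1=G/\chi$, uniqueness of Laplace transforms gives $d(1+\cdot)=g*\nu$. Therefore
$$|d(1+\delta)|\le Cn\,|\nu|([0,\delta])\le Cn\,e^{x\delta+Cn^2/x}.$$
Taking $x=n/\sqrt\delta$ proves (5) for $\delta>0$. Continuity gives the case $\delta=0$. ∎

### A.2. Proof of Theorem 3(b)

Define
$$\kappa(v)=\prod_{k\ge1}\frac{\sin(a_kv)}{a_kv},\qquad a_k=\frac1{3k^{3/2}}.$$
Since $\sum a_k<0.9$, this is the characteristic function of a smooth probability density $b$ supported in $[-0.9,0.9]$. The $k$th factor has modulus at most $e^{a_k|\operatorname{Im}v|}\min(1,1/(a_k|v|))$. Counting the factors with $a_k|v|\ge e$ gives
$$|\kappa(v)|\le Ce^{-c|v|^{2/3}},\qquad|\operatorname{Im}v|\le1. \tag{14}$$
By Cauchy's estimates, every derivative of $\kappa$ has the same kind of decay on the real line.

Let $I\subset[0,t]$ and $v\in\mathbb R$. The part of $I-v$ outside $[0,t]$ has length at most $\min(|I|,|v|)\le\sqrt{|I||v|}$. Applying part (a) there gives
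$$\|d(\cdot-v)\|_*\le Ce^{C\sqrt{\gamma|v|}}\,\|d\|_*. \tag{15}$$

For $l\in\mathbb Z$, put
$$K_l(v)=e^{il\gamma v}\,\frac{\sin(\gamma v/2)}{\pi v}\,\kappa(\gamma v),\qquad d_l=K_l*d.$$
The Fourier transform of $K_l$ is $(\mathbf 1_{[-1/2,1/2]}*b)(\omega/\gamma-l)$. These functions form a partition of unity, so $d=\sum_ld_l$. Each $d_l$ satisfies an equation (1) containing only the $n_l$ frequencies with $|\omega_k/\gamma-l|\le3/2$. It vanishes if $n_l=0$.

By (14),
$$|K_l^{(j)}(v)|\le C_j\gamma^{j+1}(|l|+1)^je^{-c|\gamma v|^{2/3}}.$$
This decay dominates the growth in (15), and so
$$\|d_l^{(j)}\|_*\le C_j\gamma^j(|l|+1)^j\|d\|_*.$$
Apply part (a) to each $d_l^{(j)}$, with $n_l$ in place of $n$, and sum:
$$\max_{[0,t]}|d^{(j)}|\le\frac{C_j}{\sqrt t}\sum_ln_l\,\gamma^j(|l|+1)^j\,\|d\|_*.$$
Each $\omega_k$ is counted for at most four values of $l$, and for those values $\gamma(|l|+1)\le|\omega_k|+\frac52\gamma$. ∎

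### A.3. Proof of Theorem 3(c)

Put $\phi(v)=\kappa(\beta v)\sin(\pi v)/(\pi v)$. Its Fourier transform takes values in $[0,1]$. It equals $1$ for $|\omega|\le\pi-0.9\beta$ and vanishes for $|\omega|\ge\pi+0.9\beta$.

Poisson summation gives $e^{i\omega s}=\sum_{k\in\mathbb Z}e^{i\omega k}\phi(s-k)$ for $|\omega|<\pi-0.9\beta$. Differentiating in $\omega$ covers repeated frequencies. Thus $d(s)=\sum_kd(k)\phi(s-k)$.

Fix any real $\omega$, and write $S(I)=\sum_{k\in I\cap\mathbb Z}d(k)e^{-i\omega k}$. For $I\subset[0,t]$,
$$\int_Id(s)e^{-i\omega s}\,ds=\int_{\mathbb R}\phi(v)e^{-i\omega v}S(I-v)\,dv.$$
The sums $S(I-v)$ and $S(I)$ differ in at most $2(|v|+1)$ terms. By part (a), each of these is at most $C\sqrt\gamma\,e^{C\sqrt{\gamma|v|}}\|d\|_*$. Using (14) and $\gamma\le\beta$, we obtain
$$\Big|\int_Id(s)e^{-i\omega s}\,ds\Big|\le|S(I)|+\frac{C\sqrt\gamma}\beta\|d\|_*. \tag{16}$$

By part (a), there is an absolute constant $c'$ such that intervals with $|I|\le c'/\gamma$ contribute at most $\frac12\|d\|_*$ to the supremum defining $\|d\|_*$. For $\gamma\le c'$, all longer intervals have $|I|\ge1$. By (16), they contribute at most
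$$\sqrt2\,\|d\|_\circ+C\frac\gamma\beta\|d\|_*.$$
If $\gamma/\beta$ is small enough, it follows that $\|d\|_*\le\sqrt2\|d\|_\circ+\frac12\|d\|_*$. ∎

### A.4. Proof of Theorem 1

**The procedure is well defined.** The samples of an admissible signal make the Hankel determinant of size $\lfloor t/2\rfloor+1$ vanish. The zero set of this determinant is closed and has measure zero, so $\lambda>0$ almost surely. The choice of $g_j$ can be made measurable by taking the first suitable member of a fixed countable family that is dense, in frequencies and initial data, within each order.

**Comparison of two signals.** Let $f,g$ be admissible, of orders $n,n'$. Their difference satisfies (1) with the combined list of $m=n+n'$ frequencies, and $m^2/t\le4/\log t$. For large $t$, Theorem 3(c) applies with $\beta=\pi-3$. Since $m\le2\max(n,n')$, the sum in Theorem 3(b) is at most $C_j(\psi_j(f)+\psi_j(g))$. Hence
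$$\max_{[0,t]}|f^{(j)}-g^{(j)}|\le\frac{C_j}{\sqrt t}\big(\psi_j(f)+\psi_j(g)\big)\|f-g\|_\circ. \tag{17}$$

**The noise.** There are at most $(t+1)^2$ blocks $J$. For each block, Bernstein's inequality shows that the maximum over $\omega$ is at most twice the maximum over $7t$ equally spaced frequencies. The real and imaginary parts of each normalized sum are Gaussian with variance at most $\sigma^2$. A union bound gives
$$\mathbb P(\|\xi\|_\circ>v\sigma)\le Ct^3e^{-v^2/16},\qquad \mathbb E\|\xi\|_\circ^4\le C\sigma^4\log^2t. \tag{18}$$

Let $\mathcal G$ be the event that
$$\|\xi\|_\circ\le9(j+1)\sigma\sqrt{\log t}\qquad\text{and}\qquad\max_k|\xi_k|\ge\sigma\sqrt{\log t}.$$
For large $t$, the second condition fails with probability at most $e^{-t^{1/3}}$. Together with (18), this gives $\mathbb P(\mathcal G^c)\le C_jt^{-4j-2}$.

**The true signal passes the test.** Single points are blocks. So, by (17) with $j=0$, every admissible $g$ satisfies
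$$\max_k|\xi_k|\le\|y-g\|_\circ+\frac C{\sqrt{\log t}}\big(\|y-g\|_\circ+\|\xi\|_\circ\big).$$
On $\mathcal G$, and for $t\ge t_j$, this forces $\lambda\ge\frac12\sigma\sqrt{\log t}$. Then $\|y-f\|_\circ\le18(j+1)\lambda$. Thus $f$ is a candidate in the second step of the procedure, and $\psi_j(g_j)\le2\psi_j(f)$.

**The error.** We always have $\lambda\le\|\xi\|_\circ$, and therefore $\|f-g_j\|_\circ\le C_j\|\xi\|_\circ$. On $\mathcal G$, inequality (17) bounds the squared error by the right side of (2).

Off $\mathcal G$, use $\psi_j\le4^j\sqrt t$, which holds for all admissible signals. The error is then at most $C_j\|\xi\|_\circ$. By the Cauchy–Schwarz inequality and (18), this event contributes at most $C_j\sigma^2t^{-2j-1}\log t$ to the expectation. Since $\psi_j(f)\ge t^{-j}$, bound (2) follows.

For $j=0$, on $\mathcal G$ the difference $f-g_0$ has order at most $3n$. Parts (a) and (c) of Theorem 3 give (3).

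**Unrestricted frequencies.** At integer times, frequencies matter only modulo $2\pi$. The $m$ frequencies of $f-g$ leave free an open arc of length at least $2\pi/m$. Multiplying the samples by a suitable $e^{i\theta k}$ centres this arc at $\pi$, and changes neither their moduli nor $\|\cdot\|_\circ$.

If both orders are at most $(t/\log t)^{1/3}$, Theorem 3(c) applies for large $t$ with $\beta=1/m$. So (17) holds for $j=0$ at integer times, and the rest of the proof of (2) is unchanged. ∎

### A.5. Proof of Theorem 2

Put $m=\lceil\lfloor n/2\rfloor/2\rceil$ and $h=t/m^2$. Then $1\le t/n^2\le h\le36t/n^2$. With $U_{m-1}$ the Chebyshev polynomial of the second kind, define
$$P(s)=\big(U_{m-1}(s/t)/m\big)^2.$$
Its degree is at most $\lfloor n/2\rfloor-1$. We have $P(t)=1$ and $0\le P\le1$ on $[-t,t]$. The identity $U_{m-1}(\cos\theta)=\sin m\theta/\sin\theta$ gives $P(s)\le h/(t-s)$ on $[0,t)$. Consequently
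$$\int_0^tP^2\le2h,\qquad\sum_{k=0}^tP(k)^2\le3h.$$
Markov's inequality gives $|P^{(r)}(t)|\le(4/h)^r$.

For $\omega\in[\Omega/2,\Omega]$, put
$$f_\omega(s)=aP(s)\cos\big(\omega(s-t)-j\pi/2\big),\qquad a^2=\frac{\sigma^2\log(\Omega h)}{6h},\quad a>0.$$
These signals belong to $\mathcal E_n(\Omega)$. Since $\Omega h\ge20(j+1)$, Leibniz's rule gives
$$f_\omega^{(j)}(t)\ge a\big(2\omega^j-(\omega+4/h)^j\big)\ge\Delta,\qquad\Delta=\tfrac12a(\Omega/2)^j.$$

Choose $\omega$ uniformly in $[\Omega/2,\Omega]$, and let $\omega'$ be an independent copy. Let $\Lambda$ be the likelihood ratio of the resulting mixture against the zero signal. Then
$$\mathbb E_0\Lambda^2=\mathbb E\exp\Big(\sigma^{-2}\sum_kf_\omega(k)f_{\omega'}(k)\Big)\le\mathbb E\,e^{a^2X/\sigma^2},$$
where
$$X=\tfrac12\big(|Q(\omega-\omega')|+|Q(\omega+\omega')|\big),\qquad Q(\theta)=\sum_{k=0}^tP(k)^2e^{i\theta k}.$$
We have $0\le X\le3h$. By Parseval's identity, the integral of $|Q|^2$ over a period is at most $6\pi h$. Hence $\mathbb EX\le\sqrt{12\pi h/\Omega}$. Convexity of the exponential gives
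$$\mathbb E_0\Lambda^2\le1+e^{3ha^2/\sigma^2}\,\frac{\mathbb EX}{3h}\le1+\frac{\sqrt{12\pi}}3\le4.$$

Suppose that an estimator $z$, which we may take to be real, has mean square error at most $r^2$ throughout the class. Under the mixture its mean is at least $\Delta-r$. That mean also equals $\mathbb E_0(\Lambda z)$, which is at most $2r$ by the Cauchy–Schwarz inequality. Hence $r\ge\Delta/3$. Substituting the value of $a$ and the bounds on $h$ proves the theorem. ∎
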